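# Estimating the Hilbert-Schmidt independence criterion and testing independence of functional variables from few points per curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements per curve are needed to use the Hilbert-Schmidt Independence Criterion with Gaussian kernels, when $n$ pairs of curves of smoothness $s$ are recorded at $m$ random times with Gaussian noise of known variance. Root-$n$ estimation has a sharp threshold at $m=\log n/((2s+2)\log\log n)$. Above it, a modification of the usual estimator is asymptotically normal, with the variance that complete noiseless curves would give. Below it, no estimator is uniformly root-$n$ consistent. We also find the minimax separation rate for testing independence, and attain it without resampling. When the number of measurements is Poisson, root-$n$ estimation and consistent testing against all alternatives are possible for every positive mean.

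**AMS subject classifications:** 62G10, 62G20, 62R10, 46E22.

**Key words:** Asymptotic normality; Functional data analysis; Hilbert-Schmidt independence criterion; Minimax rate; Sparse design.

## 1 Introduction

In functional data analysis, theory usually concerns whole curves, whereas the data consist of finitely many measurements on each curve. Independence testing is a case in point. Lai et al. (2021) introduced a test based on angle covariance, and Manfoumbi Djonguet, Mbina Mbina and Nkiet (2022) constructed an asymptotically normal estimator of the Hilbert-Schmidt Independence Criterion (HSIC) of Gretton et al. (2005). The theorems of the latter paper use exact kernel values, while its simulations approximate the Gaussian kernel of $L^2([0,1])$ from 51 points per curve. For complete observations, the rate $n^{-1/2}$ is minimax (Kalinke and Szabó (2024), Cribeiro-Ramallo et al. (2026)), and permutations can be avoided (Shekhar et al. (2023)). It is natural to ask how many points per curve these conclusions require.

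The answers known to us start by reconstructing each curve. Wynne and Duncan (2022), for the two-sample problem, and Miao et al. (2020), for HSIC with Besov kernels, recover the complete-data limits when the reconstruction error is $o(n^{-1/2})$. With noise, this takes more points per curve than there are curves. At the other extreme, Zhu and Wang (2023) stress that the full law is out of reach for sparse data, and test marginal distributions instead. Transitions between sparse and dense designs are known for the mean function. They occur at $m\asymp n^{1/(2s)}$ for estimation (Cai and Yuan (2011)) and at $m\asymp n^{1/(4s)}$ for testing (e.g., Mostafaiy and Dawood (2026)).

We solve the problem for HSIC with Gaussian kernels and random measurement times. Although HSIC involves moments of all orders, the number of points that is necessary and sufficient for root-$n$ estimation is only
$$\frac{1+o(1)}{2s+2}\,\frac{\log n}{\log\log n}.$$
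We also obtain the smallest detectable value of HSIC for all $n$ and $m$. For a random number of points, we show that root-$n$ estimability is decided by the tail of its distribution, and that its mean can be arbitrarily small.

The method is to estimate the kernel feature of each curve with an extremely small bias, instead of estimating the curve. It draws on several known devices:

- unbiased estimation of polynomials in a latent parameter (Tian et al. (2017));
- Taylor expansion around a preliminary estimate (e.g., Koltchinskii and Li (2023));
- removal of Gaussian noise by imaginary noise (Stefanski (1989));
- hyperbolic crosses (see Dũng et al. (2018));
- random truncation of series (Beskos et al. (2006), Rhee and Glynn (2015)).

Section 2 describes the model. The estimator is studied in Section 3, the test in Section 4, and random numbers of points in Section 5. Section 6 contains the proofs.

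## 2 HSIC and discretely observed curves

Let $e_1=1$ and $e_a(t)=\sqrt2\cos(\pi(a-1)t)$ for $a\ge2$. For $x\in L^2([0,1])$, write $x_a=\langle x,e_a\rangle$. We consider i.i.d. copies $(X_i,Y_i)_{1\le i\le n}$ of a pair $(X,Y)$ of random curves, with $n\geq 4$, and assume:

$(\mathscr A_1)$: For some $s>1/2$ and $R>0$, $X$ and $Y$ take values in $\mathcal E=\{x:\sum_a a^{2s}x_a^2\le R^2\}$.

The set $\mathcal E$ is compact in $L^2$, and its elements are continuous and uniformly bounded. For both variables we use the kernel $K(x,x')=\exp(-\|x-x'\|^2/2)$. Another bandwidth amounts to rescaling the data.

For a word $\mathbf a=(a_1,\dots,a_k)$ of positive integers, $k\ge0$, put
$$\varphi_{\mathbf a}(x)=e^{-\|x\|^2/2}\,\frac{x_{a_1}\cdots x_{a_k}}{\sqrt{k!}} .$$
The array $\varphi(x)$ is square summable, and $\langle\varphi(x),\varphi(x')\rangle=K(x,x')$. With $\nu=\mathbb P_{XY}-\mathbb P_X\times\mathbb P_Y$, HSIC is
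$$H=\|\theta\|^2,\qquad \theta=\int\varphi(x)\otimes\varphi(y)\,d\nu(x,y).$$
The kernel is universal on $\mathcal E$ (Christmann and Steinwart (2010)). Hence $H=0$ exactly when the hypothesis $\mathscr H_0$ of independence holds (Gretton et al. (2005)).

If the curves were available, one would form $\zeta^\circ_{ij}=\frac12(\varphi(X_i)-\varphi(X_j))\otimes(\varphi(Y_i)-\varphi(Y_j))$ and average $\langle\zeta^\circ_{i_1i_2},\zeta^\circ_{i_3i_4}\rangle$ over distinct indices. This gives the usual unbiased estimator $\widehat H^\circ$ (Song et al. (2012)). Our data are instead as follows.

$(\mathscr A_2)$: Each of the $2n$ curves is seen only through its *record*. The record of a curve $x$ consists of pairs $(S_j,U_j)$ with $U_j=x(S_j)+\sigma Z_j$. The $S_j$ are uniform on $[0,1]$, the $Z_j$ are standard normal, and $\sigma\ge0$ is known. All times and errors, in all records, are independent of each other and of the curves.

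$(\mathscr A_3)$: Every record contains $m\ge1$ pairs.

Unknown noise and common measurement times are discussed at the end of Section 4.

## 3 Estimation of HSIC and asymptotic normality

We first estimate $\varphi(x)$ from a record of $x$. Define sequences indexed by $0,1,2,\dots$ by
$$\xi(x)=\Big(\sum_a x_a^2,\;x_1,\;x_2,\dots\Big),\qquad \xi_j=\big(U_j^2-\sigma^2,\;U_je_1(S_j),\;U_je_2(S_j),\dots\big).$$
Then $\mathbb E\xi_j=\xi(x)$. Tensor products are taken entrywise. For an array $V$ of order $q$, that is, with $q$ such indices, and a word $\mathbf a$ of length $k$, set
$$(L_qV)_{\mathbf a}=\frac{(-1/2)^{q-k}}{(q-k)!\sqrt{k!}}\;V_{a_1,\dots,a_k,0,\dots,0}\quad\text{if }k\le q,$$
and $(L_qV)_{\mathbf a}=0$ otherwise. Expanding the exponential gives
$$\varphi(x)=\sum_{q\ge0}L_q\,\xi(x)^{\otimes q}.\tag{1}$$
For $q\le m$, we estimate $\xi(x)^{\otimes q}$ without bias by the average $\Xi_q$ of $\xi_{j_1}\otimes\cdots\otimes\xi_{j_q}$ over distinct indices, with $\Xi_0=1$.

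To reach the exact threshold, we also need terms with $q>m$. Fix $\varepsilon\in(0,1)$ and put
$$p=\lceil\varepsilon m/(4s)\rceil,\qquad \ell=m-p,\qquad Q=\lceil2s+2\rceil m .$$
Let $\Omega_p$ be the event that each interval $((j-1)/p,j/p)$, $1\le j\le p$, contains exactly one of $S_1,\dots,S_p$. Its probability is $p!/p^p\ge e^{-p}$. On $\Omega_p$, let $\Lambda$ be the linear map that takes $p$ values at these times to their least squares fit in the span of $e_1,\dots,e_{\lceil p/8\rceil}$. With auxiliary independent standard normal variables $Z_j'$, put
$$x^\sharp=\Lambda\big((U_j+\mathrm i\sigma Z'_j)_{j\le p}\big),\qquad W_k=\mathbb E_{Z'}\big[\xi(x^\sharp)^{\otimes k}\big].$$
Here $\xi$ is extended to complex arguments as a polynomial, without conjugation. The array $W_k$ is real by symmetry. Outside $\Omega_p$, set $W_k=0$.

For $B\subset\{1,\dots,q\}$, let $[V,W]_B$ be the tensor product of $V$ and $W$ with the indices of $V$ placed in the positions $B$. For $m<q\le Q$, define
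$$\Xi_q=\frac1{\mathbb P(\Omega_p)}\sum_{|B|\le\ell}c_{q,|B|}\,\big[\xi_{p+1}\otimes\cdots\otimes\xi_{p+|B|},\,W_{q-|B|}\big]_B,\qquad c_{q,d}=\sum_{i=0}^{\ell-d}(-1)^i\binom{q-d}{i}.$$
This estimates the Taylor polynomial of order $\ell$ of $\xi^{\otimes q}$ around a preliminary fit. Our estimator of $\varphi(x)$ is $\widehat\varphi=\sum_{q\le Q}L_q\Xi_q$.

Give any finite sequence of nonnegative integers the weight $w(\mathbf a)=\prod_i\max(a_i,1)$. Let $\Pi_D$ keep the entries $(\mathbf a,\mathbf b)$ with $w(\mathbf a)w(\mathbf b)\le D$ and set the others to zero. With $\widehat\varphi^X_i$ and $\widehat\varphi^Y_j$ computed from the records of $X_i$ and $Y_j$, put
$$\Theta_{ij}=\Pi_D\big(\widehat\varphi_i^X\otimes\widehat\varphi_j^Y\big),\qquad D=\min\big\{(nm)^{2/(4s+1)},\,m^{2m}\big\}.\tag{2}$$
This array has finitely many nonzero entries. Finally, let
$$\zeta_{ij}=\tfrac12(\Theta_{ii}+\Theta_{jj}-\Theta_{ij}-\Theta_{ji}),\qquad \widehat H=\frac{(n-4)!}{n!}\sum_{i_1,\dots,i_4\ \text{distinct}}\langle\zeta_{i_1i_2},\zeta_{i_3i_4}\rangle.\tag{3}$$

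Let $\mathcal R=\inf\sup\mathbb E|\widetilde H-H|$ be the minimax risk. The infimum is over all estimators $\widetilde H$ based on the records, and the supremum is over all laws on $\mathcal E^2$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$.

**Theorem 1.** *Under $(\mathscr A_1)$ to $(\mathscr A_3)$, there are $c,C>0$, depending only on $(s,R,\sigma,\varepsilon)$, such that for all $n$, $m$ and all laws of $(X,Y)$,*
$$\|\widehat H-\widehat H^\circ\|_2\le C\big((nm)^{-1/2}+n^{-1}+m^{-(s+1-\varepsilon)m}\big).\tag{4}$$
*Moreover,*
$$c\big(n^{-1/2}+m^{-(s+1+\varepsilon)m}\big)\le\mathcal R\le C\big(n^{-1/2}+m^{-(s+1-\varepsilon)m}\big).\tag{5}$$

The threshold follows. Put $m_n^*=\log n/((2s+2)\log\log n)$ and
$$v^2=4\operatorname{Var}\big\langle\theta,(\varphi(X)-\mathbb E\varphi(X))\otimes(\varphi(Y)-\mathbb E\varphi(Y))\big\rangle .$$

**Corollary 1.** *Under $(\mathscr A_1)$ to $(\mathscr A_3)$, let $m=m_n$ and $n\to\infty$.*

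*(i) If $\liminf m/m_n^*>1$ and $\varepsilon$ is small enough, then $\sqrt n\,\|\widehat H-\widehat H^\circ\|_2\to0$ uniformly over all laws, and $\sqrt n(\widehat H-H)\to\mathcal N(0,v^2)$ in distribution.*

*(ii) If $\limsup m/m_n^*<1$, then $\mathcal R\ge n^{-1/2+\eta}$ for some $\eta>0$ and all large $n$, even when $\sigma=0$.*

Thus the threshold does not depend on the noise level. To estimate $v^2$, let $\widehat g_i$ be the average of the summands in (3) that have $i_1=i$.

**Proposition 1.** *In case (i) of Corollary 1, $\widehat v^2=\frac{16}n\sum_i(\widehat g_i-\widehat H)^2$ converges in probability to $v^2$.*

When $v>0$, this gives Wald intervals for $H$ that are asymptotically as short as those from complete curves. Under $\mathscr H_0$ one has $v=0$, so the test is calibrated differently.

## 4 Independence test and separation rate

We use the sample splitting of Shekhar et al. (2023) and the symmetry argument of Efron (1969). Put $n'=\lfloor n/4\rfloor$, $\zeta_{(i)}=\zeta_{2i-1,2i}$, and
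$$f_i=\Big\langle\frac1{n'}\sum_{j\le n'}\zeta_{(j)},\ \zeta_{(n'+i)}\Big\rangle,\qquad T=\frac{\sum_{i\le n'}f_i}{\big(\sum_{i\le n'}f_i^2\big)^{1/2}},$$
with $0/0=0$. For $\alpha\in(0,1/2)$, we reject $\mathscr H_0$ when $T>z=\sqrt{2\log(1/\alpha)}$. Define
$$\rho_\pm=\frac1n+(nm)^{-4s/(4s+1)}+m^{-(2s+1\mp\varepsilon)m}.$$

**Theorem 2.** *Under $(\mathscr A_1)$ to $(\mathscr A_3)$, there are $c,C>0$, depending only on $(s,R,\sigma,\varepsilon,\alpha)$, such that the following hold for all $n$ and $m$.*

*(i) The test has level at most $\alpha$, and its power is at least $1-\alpha$ whenever $H\ge C\rho_+$.*

*(ii) If $\sigma>0$, no test of level $\alpha$ has power at least $1-\alpha$ at all laws with $H\ge c\rho_-$.*

There are three regimes. The last term of $\rho_\pm$ dominates up to $m\sim\frac{4s}{(4s+1)(2s+1)}\frac{\log n}{\log\log n}$. After that, the rate depends only on the total number $nm$ of measurements. The complete-data rate $1/n$ is reached when $m\gtrsim n^{1/(4s)}$.

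**Remark 1 (unknown noise).** Normality of the errors enters the upper bounds only through the terms $q>m$. Suppose that the errors are i.i.d. and centred, with a finite fourth moment and unknown variance $\sigma^2$. Drop those terms, and use $U_j^2$ as the first entry of $\xi_j$. The series (1) then sums to $e^{-\sigma^2/2}\varphi(x)$, and the bias consists of its tail $q>m$. The same proofs give (4), with $e^{-2\sigma^2}\widehat H^\circ$ in place of $\widehat H^\circ$, and Theorem 2(i). In both, the last term becomes $m^{-(1-\varepsilon)m}$, and the constants also depend on the fourth moment. The test then needs no knowledge of the noise.

**Remark 2 (other designs).** If $X_i$ and $Y_i$ are measured at the same random times, one can use half of the times for each curve. The upper bounds then hold with $\lfloor m/2\rfloor$ in place of $m$. Randomness of the times is essential. On any fixed grid of $m$ points, some law with $H\ge cm^{-2s}$ cannot be distinguished from independence (see Section 6.2).

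## 5 Random numbers of points

We now replace $(\mathscr A_3)$ by:

$(\mathscr A_4)$: The sizes of the records are i.i.d. copies of a variable $M$, independent of everything else. The tail $G(q)=\mathbb P(M\ge q)$ is known, does not depend on $n$, and satisfies $\log(1/G(q))/(q\log q)\to\gamma\in[0,\infty)$.

Every Poisson law with positive mean has $\gamma=1$. Geometric and negative binomial laws have $\gamma=0$.

For $q\le M$, let $\Xi_q$ now be $1/G(q)$ times the average of $\xi_{j_1}\otimes\cdots\otimes\xi_{j_q}$ over distinct indices. For $q>M$, let $\Xi_q=0$. Put $\kappa=\max\{\gamma,1+1/(4s)\}$ and $\Delta=n^{1/\kappa}$, and replace (2) by
$$\Theta_{ij}=\sum_{q,q'\ge0}\Pi_{D(q,q')}\big(L_q\Xi^X_{q,i}\otimes L_{q'}\Xi^Y_{q',j}\big),\qquad D(q,q')=\Big(\frac{\Delta}{q!\,q'!}\Big)^{1/(2s)}.\tag{6}$$
The sum is finite because $\Pi_D=0$ for $D<1$. Define $\widehat H$, $\widehat v$ and $T$ from these arrays as before.

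**Theorem 3.** *Suppose $(\mathscr A_1)$, $(\mathscr A_2)$ and $(\mathscr A_4)$.*

*(i) If $\gamma<2$, then $\|\widehat H-H\|_2\le Cn^{-1/2}$ uniformly over all laws. For each law, $\sqrt n(\widehat H-H)$ has a centred, possibly degenerate, normal limit whose variance is consistently estimated by $\widehat v^2$. The test has level at most $\alpha$, and for every $\eta>0$ its power tends to $1$ uniformly over $H\ge n^{-1/\kappa+\eta}$.*

*(ii) If $\gamma>2$ and $\sigma>0$, then $\mathcal R\ge n^{-(s+1)/(2s+\gamma)-o(1)}$. In particular, $\sqrt n\,\mathcal R\to\infty$.*

*(iii) If $M$ is Poisson and $\sigma>0$, the testing exponent $1/\kappa=4s/(4s+1)$ in (i) cannot be improved.*

The boundary cases $m\sim m_n^*$ and $\gamma=2$ are not decided here, and the constants are not optimized.

## 6 Proofs

The constants $c,C$ may change from line to line. They never depend on $n$, $m$, $q$, the curves or their law. A bound $C^q$ may include a leading constant.

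### 6.1 Technical lemmas

For a random array $V$, let $M_V=(\mathbb EV_iV_{i'})$ be its matrix of second moments. Put
$$[\![V]\!]_{\rm op}=\|M_V\|_{\rm op}^{1/2},\qquad [\![V]\!]_4=\|M_V\|_{\rm HS}^{1/2}.$$
These are the operator norm and the Schatten 4-norm of the map $f\mapsto\langle f,V\rangle$ from $\ell^2$ to $L^2(\mathbb P)$, which is defined for finitely supported $f$ and extended by continuity. Both therefore satisfy the triangle inequality. We also have:

(a) If $V$ has $N$ entries, then $[\![V]\!]_4\le N^{1/4}[\![V]\!]_{\rm op}$.

(b) For either norm, $[\![LV]\!]\le\|L\|\,[\![V]\!]$ when $L$ is nonrandom and linear. By Jensen's inequality, $[\![V]\!]^2$ is at most the expectation of the same quantity computed conditionally on any $\sigma$-field.

(c) If $V$ and $V'$ are independent, then $[\![V\otimes V']\!]_{\rm op}\le[\![V]\!]_{\rm op}[\![V']\!]_{\rm op}$, because $M_{V\otimes V'}=M_V\otimes M_{V'}$.

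The quantities $\mathbb E(U_j^2\mid S_j)$ and $\mathbb EU_j^4$ are bounded, and the $e_a$ are orthonormal. Hence $[\![\xi_j]\!]_{\rm op}\le C$.

The map $L_q$ selects distinct entries and rescales them. The part of $\varphi(x)$ on words of length $k$ has norm at most $R^k/\sqrt{k!}$. Therefore, for $x\in\mathcal E$,
$$\|L_q\|\le\frac{2^{q/2}}{\sqrt{q!}},\qquad \|L_q^*\varphi(x)\|\le\sum_{k\le q}\frac{R^k}{(q-k)!\,k!}=\frac{(1+R)^q}{q!}.\tag{7}$$
We repeatedly use $\sum_{q\ge d}C^q/\sqrt{q!}\le C_1^{d}/\sqrt{d!}$, and its analogue without square roots. Both follow from $q!\ge d!\,(q-d)!$.

For $D\ge1$, let $N_t(D)$ count the sequences of $t$ nonnegative integers with weight at most $D$. Then $N_0(D)=1$, and for $t\ge1$ and $\eta>0$,
$$N_t(D)\le2D(2+\log D)^{t-1},\qquad N_t(D)\le C_\eta^tD^{1+\eta}.\tag{8}$$
For the first bound, fix the first $t-1$ letters, each at most $D$. This leaves at most $2D/w(a_1,\dots,a_{t-1})$ choices for the last letter, and we sum. For the second bound, sum $(D/w(\mathbf a))^{1+\eta}$ over all sequences.

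A *block of order $d$* is an array $\Gamma=L_q[V,W]_B$, where $|B|=d$ and $W$ is a square summable random array independent of $V$. Its *size* is $\|L_q\|\,[\![V]\!]_{\rm op}(\mathbb E\|W\|^2)^{1/2}$.

**Lemma 1.** *Let $\Gamma,\Gamma'$ be blocks built from independent pairs $(V,W)$ and $(V',W')$, with orders $d,d'$ and sizes $\lambda,\lambda'$. Then*
$$[\![\Gamma]\!]_{\rm op}\le\lambda,\qquad[\![\Pi_D(\Gamma\otimes\Gamma')]\!]_4\le\lambda\lambda'N_{d+d'}(D)^{1/4}.$$

*Proof.* Condition on $W$ and $W'$. The first bound follows from (b). The array $\Pi_D(\Gamma\otimes\Gamma')$ is the image of $V\otimes V'$ under a linear map of norm at most $\|L_q\|\|L_{q'}\|\|W\|\|W'\|$. Appending zeros to a word, or deleting letters from it, does not increase its weight. So this map uses only the $N_{d+d'}(D)$ entries of $V\otimes V'$ whose weight is at most $D$. Apply (a) and (c), and remove the conditioning by (b). ∎

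**Lemma 2.** *Let $x\in\mathcal E$. On $\Omega_p$, the map $\Lambda$ is well defined, and $x^\circ=\Lambda((x(S_j))_{j\le p})$ satisfies $\|x-x^\circ\|\le Cp^{-s}$. Conditionally on times in $\Omega_p$, for $k\le Q$,*
$$\mathbb EW_k=\xi(x^\circ)^{\otimes k},\qquad \mathbb E\|W_k\|^2\le C^k.$$

*Proof.* Put $|g|_p^2=p^{-1}\sum_{j\le p}|g(S_j)|^2$ and $J=\lceil p/8\rceil$. For smooth real $g$,
$$\big||g|_p-\|g\|\big|\le\|g'\|/p,\qquad |g|_p^2\le\|g\|^2+2\|g\|\|g'\|/p.\tag{9}$$
Indeed, on the interval $I$ containing $S_j$, the function $g$ differs from $g(S_j)$ by at most $\int_I|g'|$, and $g^2$ differs from $g(S_j)^2$ by at most $2\int_I|gg'|$. Summation and the Cauchy-Schwarz inequality give (9).

On the span of $e_1,\dots,e_J$ we have $\|g'\|\le\pi(J-1)\|g\|\le p\|g\|/2$, so $\|g\|\le2|g|_p$. Hence $\Lambda$ is well defined, and $\|\Lambda u\|^2\le4p^{-1}\sum_j|u_j|^2$ for real or complex $u$.

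Write $x=x^J+\sum_{l\ge0}g_l$, where $x^J$ collects the indices $a\le J$ and $g_l$ the indices $2^lJ<a\le2^{l+1}J$. Then $\|g_l\|\le R(2^lJ)^{-s}$, and (9) gives $|g_l|_p\le C2^{l/2}\|g_l\|$. Since $s>1/2$,
$$\|x^\circ-x^J\|\le2|x-x^J|_p\le Cp^{-s}.$$
Together with $\|x-x^J\|\le RJ^{-s}$, this proves the first assertion.

By rotation invariance, $\mathbb E(Z_j+\mathrm iZ_j')^l=0$ for $l\ge1$. A polynomial in the values $x(S_j)+\sigma(Z_j+\mathrm iZ_j')$ therefore has expectation equal to its value at the $x(S_j)$. This gives $\mathbb EW_k$.

Finally, $\|\xi(x^\sharp)\|\le1+2\|x^\sharp\|^2\le C(1+\chi^2_{2p}/p)$, where $\chi^2_{2p}=\sum_{j\le p}(Z_j^2+Z_j'^2)$. The last assertion follows from $\mathbb E(\chi^2_{2p})^{2k}\le(2p+4k)^{2k}$ and $k\le Q\le Cp$. ∎

**Lemma 3.** *Let $\widehat\varphi$ and $\widehat\varphi'$ be computed as in Section 3 from independent records of fixed $x,y\in\mathcal E$. Put $b(x)=\mathbb E\widehat\varphi-\varphi(x)$. For all $x'\in\mathcal E$,*
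$$\|b(x)\|^2\le Cm^{-(2s+1-\varepsilon)m},\qquad|\langle b(x),\varphi(x')\rangle|\le Cm^{-(s+1-\varepsilon)m},\tag{10}$$
$$[\![\widehat\varphi-\varphi(x)]\!]_{\rm op}\le Cm^{-1/2},\qquad[\![\Pi_D(\widehat\varphi\otimes\widehat\varphi')]\!]_4^2\le C(1+\sqrt D/m).\tag{11}$$

*Proof.* Write $\xi=\xi(x)$ and $\xi^\circ=\xi(x^\circ)$. We have
$$\xi^{\otimes q}=\sum_{A\subset\{1,\dots,q\}}\big[(\xi-\xi^\circ)^{\otimes|A|},(\xi^\circ)^{\otimes(q-|A|)}\big]_A .$$
Expanding the differences shows that the terms with $|A|\le\ell$ add up to
$$\sum_{|B|\le\ell}c_{q,|B|}\big[\xi^{\otimes|B|},(\xi^\circ)^{\otimes(q-|B|)}\big]_B.$$
For $m<q\le Q$, Lemma 2 shows that the expectation of this sum given $\Omega_p$ is $\mathbb E\Xi_q$. It also gives $\|\xi^\circ\|\le C$ and $\|\xi-\xi^\circ\|\le Cp^{-s}$. Bounding the terms with $|A|>\ell$, we obtain
$$\|\mathbb E\Xi_q-\xi^{\otimes q}\|\le C^qp^{-s\ell}\le C^qm^{-(s-\varepsilon/4)m}.$$
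There is no bias for $q\le m$. The terms $q>Q$ of (1) have total norm at most $C^Q/\sqrt{Q!}\le C^mm^{-(s+1)m}$. The two bounds in (7) now yield
$$\|b(x)\|\le C^mm^{-(s+1/2-\varepsilon/4)m},\qquad|\langle b(x),\varphi(x')\rangle|\le C^mm^{-(s+1-\varepsilon/4)m},$$
which imply (10).

For (11), we may suppose that $m$ exceeds a large constant. Otherwise $D$, $Q$, and the number and sizes of the blocks below are bounded. For $q\le m$,
$$\Xi_q=\sum_{B\subset\{1,\dots,q\}}\big[V_{|B|},\xi^{\otimes(q-|B|)}\big]_B,$$
where $V_d$ is the average of $(\xi_{j_1}-\xi)\otimes\cdots\otimes(\xi_{j_d}-\xi)$ over distinct indices. Terms with different index sets are uncorrelated. By (c) and $\binom md\ge m^d/(e^dd!)$,
$$[\![V_d]\!]_{\rm op}^2\le C^d\Big/\binom md\le(C/m)^d\,d! .$$
The blocks of order $d$ arising from $q\le m$ thus have total size at most
$$(C/m)^{d/2}\sqrt{d!}\sum_{q\ge d}C^q/\sqrt{q!}\le C(C/m)^{d/2}.\tag{12}$$

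For $m<q\le Q$, the definition of $\Xi_q$ already expresses $L_q\Xi_q$ as a sum of at most $2^q$ blocks, each of order at most $m$. By Lemma 2, $|c_{q,d}|\le2^q$ and $1/\mathbb P(\Omega_p)\le e^q$, all these blocks together have size at most
$$\sum_{q>m}C^q/\sqrt{q!}\le(C/m)^{m/2}.$$
So the right side of (12) bounds the total size of all blocks of order $d$ in $\widehat\varphi$.

The blocks of order zero with $q\le m$ add up to $\varphi(x)$, apart from an error of norm at most $(C/m)^{m/2}$. Summing the sizes of the other blocks gives the first bound in (11). By Lemma 1 and (8),
$$\begin{aligned}[\![\Pi_D(\widehat\varphi\otimes\widehat\varphi')]\!]_4&\le C\sum_{t\ge0}(t+1)(C/m)^{t/2}N_t(D)^{1/4}\\&\le C+C\Big(\frac D{m^2}\Big)^{1/4}\sum_{t\ge1}(t+1)\Big(\frac{C(2+\log D)}{m^2}\Big)^{(t-1)/4}.\end{aligned}$$
The last series is bounded because $\log D\le2m\log m$. ∎

The next lemma applies to both (2) and (6). *Subject $i$* means the curves $X_i,Y_i$ together with their records. Put
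$$\vartheta=\mathbb E\zeta_{12},\qquad\tau=[\![\zeta_{12}]\!]_4^2,\qquad g_i=\mathbb E\big(\langle\vartheta,\zeta_{ij}\rangle\mid\text{subject }i\big)\quad(j\ne i).$$

**Lemma 4.** *(i) We have*
$$\Big\|\widehat H-\|\vartheta\|^2-\frac4n\sum_i(g_i-\mathbb Eg_i)\Big\|_2\le\frac{C\tau}n,\qquad\|\widehat g_1-g_1\|_2\le\frac{C\tau}{\sqrt n}.$$
*(ii) Under $\mathscr H_0$, $\mathbb P(T>z)\le\alpha$.*

*(iii) If $\vartheta\ne0$, then $\mathbb P(T\le z)\le(12+8z^2)\,\tau/(n'\|\vartheta\|^2)$.*

*Proof.* (i) The kernel $\langle\zeta_{12},\zeta_{34}\rangle$ has mean $\|\vartheta\|^2$ and second moment $\tau^2$. Its conditional expectation given subject $i\le4$ is $g_i$. The first bound is then Hoeffding's decomposition (Serfling (1980), Chapter 5). Given subject 1, $\widehat g_1$ is a U-statistic of order three with mean $g_1$, which gives the second bound.

(ii) Under $\mathscr H_0$, exchanging the records of $Y_1$ and $Y_2$ preserves the law of the data and changes the sign of $\zeta_{12}$. Given the first $2n'$ subjects, the $f_i$ are therefore independent and symmetric. Condition also on the $|f_i|$. Hoeffding's inequality gives $\mathbb P(T>z)\le e^{-z^2/2}=\alpha$.

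(iii) Put $u=n'\|\vartheta\|^2/\tau$. We may assume $u\ge1$. The mean $\bar f$ of the $f_i$ is the inner product of two independent sample means, so
$$\mathbb E\bar f=\|\vartheta\|^2,\qquad\operatorname{Var}\bar f\le\frac{2\tau\|\vartheta\|^2}{n'}+\frac{\tau^2}{n'^2},\qquad\mathbb Ef_i^2\le\tau\|\vartheta\|^2+\frac{\tau^2}{n'}.$$
By Chebyshev's inequality, $\bar f\ge\|\vartheta\|^2/2$ except with probability at most $12/u$. By Markov's inequality, $\sum_if_i^2<n'^2\|\vartheta\|^4/(4z^2)$ except with probability at most $8z^2/u$. When both hold, $T>z$. ∎

### 6.2 Laws used in the lower bounds

We use the following standard facts (Tsybakov (2009), Chapter 2). If two laws of the data are at total variation distance at most $1/2$, then $\mathcal R$ is at least a quarter of the difference between their values of $H$. The average power of a level $\alpha$ test under a mixture is at most $\alpha$ plus the total variation distance from the mixture to a null law. That distance is at most the square root of the $\chi^2$ divergence. For $n$ i.i.d. observations, it is also at most $\sqrt n$ times the Hellinger distance for one observation.

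Let $y_0\in\mathcal E$ be the constant function $R$, and put $u=(\varphi(y_0)-\varphi(-y_0))/2\ne0$. In every example, $Y=\beta y_0$ for a uniform sign $\beta$. Then $\varphi(Y)-\mathbb E\varphi(Y)=\beta u$, so
$$H=\|u\|^2\,\|\mathbb E\beta\varphi(X)\|^2.\tag{13}$$

Fix a nonzero smooth $\psi\ge0$ with compact support in $(0,1)$. For $r\ge1$ and $\omega\in\{-1,0,1\}^r$, put
$$\psi_j(t)=c_0r^{-s}\psi(rt-j+1),\qquad x_\omega=\sum_{j\le r}\omega_j\psi_j,$$
$$\delta=\|\psi_j\|^2\asymp r^{-2s-1},\qquad\mu=\langle\psi_j,y_0\rangle\asymp r^{-s-1}.$$
For integers $k\ge0$, integration by parts gives $\sum_aa^{2k}\langle x_\omega,e_a\rangle^2\le C_kc_0^2r^{2k-2s}$. Hölder's inequality extends this bound to $k=s$. Thus $x_\omega\in\mathcal E$ for a small $c_0\le1$ that does not depend on $r$. In particular, $r\delta\le R^2$.

*Correlated signs.* Let $X=\beta'y_0$, where $\beta'$ is a uniform sign with $\mathbb E\beta\beta'=\varrho\in[0,3/4]$. Then $H=\varrho^2\|u\|^4$. Even for complete curves, the $\chi^2$ divergence for one subject between parameters $\varrho$ and $\varrho'$ is at most $C(\varrho-\varrho')^2$.

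*Hidden parity.* Let $r$ be odd, let $\omega$ be uniform on $\{-1,1\}^r$, and put $\chi=\prod_j\omega_j$ and $h=\mathbb E\chi\varphi(x_\omega)$. We have
$$K(x_\omega,x_{\omega'})=e^{-r\delta}\prod_je^{\delta\omega_j\omega_j'},\qquad K(x_\omega,\pm y_0)=e^{-(r\delta+R^2)/2}\prod_je^{\pm\mu\omega_j}.$$
Consequently,
$$\begin{aligned}\|h\|^2&=e^{-r\delta}\sinh^r\delta\ \ge\ c^rr^{-(2s+1)r},\\ \langle h,u\rangle&=e^{-(r\delta+R^2)/2}\sinh^r\mu\ \ge\ c^rr^{-(s+1)r}.\end{aligned}\tag{14}$$
Let $P_\pm$ be the equal mixture of the laws of $(\beta y_0,\beta y_0)$ and $(x_\omega,\pm\chi y_0)$. By (13), $H(P_\pm)=\|u\|^2\|u\pm h\|^2/4$, so
$$H(P_+)-H(P_-)=\|u\|^2\langle h,u\rangle\ge c^rr^{-(s+1)r}.\tag{15}$$
If $r>m$, the $m$ times miss the support of at least one $\psi_j$. Given the times, the record then involves only a proper subset of the signs. Hence *the record of $x_\omega$ is independent of $\chi$*.

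*Fixed grid.* For Remark 2, take $r=2m$, and let $f$ be the sum of those $\psi_j$ that vanish on the grid. There are at least $m$ of them. The pairs $(\beta f,\beta y_0)$ and $(0,\beta y_0)$ produce the same data. By (13), the first has $H=\|u\|^2(1-e^{-2\|f\|^2})/2\ge cm^{-2s}$.

### 6.3 Proof of Theorem 1

Put $\widetilde\varphi=\varphi+b$ and $\widetilde\theta=\int\widetilde\varphi(x)\otimes\widetilde\varphi(y)\,d\nu$. The records are independent given the curves, so $\vartheta=\Pi_D\widetilde\theta$. By (10),
$$\|\widetilde\theta-\theta\|^2\le Cm^{-(2s+1-\varepsilon)m}.$$
Since $\sum_{\mathbf a}w(\mathbf a)^{2s}\varphi_{\mathbf a}(x)^2\le e^{R^2}$ on $\mathcal E$, we also have $\|\theta-\Pi_D\theta\|^2\le CD^{-2s}$. The choice of $D$ and the inequality $4s>2s+1$ give $D^{-2s}\le\rho_+$ and $\sqrt D/(nm)\le\rho_+$. Using also (11) and (b), we obtain
$$\|\vartheta-\theta\|^2+\|\widetilde\theta-\Pi_D\widetilde\theta\|^2+\tau/n\le C\rho_+.\tag{16}$$

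Let $\widetilde K(x,x')=\langle\widetilde\varphi(x),\widetilde\varphi(x')\rangle$. By (10), $\sup|\widetilde K-K|\le Cm^{-(s+1-\varepsilon)m}$. Now
$$\|\widetilde\theta\|^2=\iint\widetilde K(x,x')\widetilde K(y,y')\,d\nu(x,y)\,d\nu(x',y'),$$
and $H$ is the same integral with $K$. Since $\|\vartheta\|^2=\|\widetilde\theta\|^2-\|\widetilde\theta-\Pi_D\widetilde\theta\|^2$,
$$\big|\|\vartheta\|^2-H\big|\le C\big(\rho_++m^{-(s+1-\varepsilon)m}\big).\tag{17}$$

Lemma 4(i) also holds for $\widehat H^\circ$, with $\theta$ in place of $\vartheta$, with $\tau\le4$, and with projections
$$g_i^\circ=\tfrac12\big\langle\theta,(\varphi(X_i)-\mathbb E\varphi(X))\otimes(\varphi(Y_i)-\mathbb E\varphi(Y))\big\rangle+\tfrac12H.$$
As $\vartheta=\Pi_D\vartheta$,
$$\langle\vartheta,\zeta_{12}\rangle-\langle\theta,\zeta^\circ_{12}\rangle=\langle\vartheta,\zeta_{12}-\Pi_D\zeta_{12}^\circ\rangle+\langle\vartheta-\theta,\zeta^\circ_{12}\rangle.$$
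By (11), (b) and (c), $[\![\zeta_{12}-\Pi_D\zeta^\circ_{12}]\!]_{\rm op}\le Cm^{-1/2}$. Also $\|\vartheta\|\le C$ and $\|\zeta_{12}^\circ\|\le2$. Hence
$$\|g_1-g_1^\circ\|_2\le C\big(m^{-1/2}+\rho_+^{1/2}\big).\tag{18}$$

Subtract the two Hoeffding decompositions. By (16) to (18),
$$\|\widehat H-\widehat H^\circ\|_2\le C\big((nm)^{-1/2}+(\rho_+/n)^{1/2}+\rho_++m^{-(s+1-\varepsilon)m}\big).$$
This gives (4), because $1/n\le\rho_+$ and $4s/(4s+1)>1/2$. The upper bound in (5) follows from $\|\widehat H^\circ-H\|_2\le Cn^{-1/2}$.

For the lower bound, correlated signs with $\varrho=1/2$ and $\varrho'=1/2+c/\sqrt n$ give $\mathcal R\ge cn^{-1/2}$. Next, take the odd $r\in\{m+1,m+2\}$. The laws $P_+$ and $P_-$ then give the same law to the records. By (15),
$$\mathcal R\ge c^mm^{-(s+1)m}\ge c\,m^{-(s+1+\varepsilon)m}.\qquad∎$$

### 6.4 Proofs of Corollary 1 and Proposition 1

The function $m\log m$ is increasing on $[1,\infty)$. For fixed $a>0$, its value at $am_n^*$ is $(a+o(1))\log n/(2s+2)$. Part (ii) of the corollary therefore follows from (5) with $\varepsilon$ small.

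In case (i), $m\to\infty$, and $m^{-(s+1-\varepsilon)m}=o(n^{-1/2})$ for small $\varepsilon$. So the right side of (4) is $o(n^{-1/2})$. The central limit theorem for the bounded i.i.d. variables $g_i^\circ$ gives the normal limit, with variance $16\operatorname{Var}g_1^\circ=v^2$.

For the proposition, note that $\tau^2\le C(1+D/m^2)\le Cn^{2/3}$. Lemma 4(i) and (18) give $\mathbb E\,n^{-1}\sum_i(\widehat g_i-g_i^\circ)^2\to0$. The empirical standard deviations of the $\widehat g_i$ and the $g_i^\circ$ thus differ by $o_p(1)$. Since $\widehat H$ is the mean of the $\widehat g_i$, the law of large numbers completes the proof. ∎

### 6.5 Proof of Theorem 2

(i) The level is given by Lemma 4(ii). If $H/\rho_+$ is large enough, (16) gives $\|\vartheta\|^2\ge H/4$. Lemma 4(iii) and (16) then bound the probability of accepting $\mathscr H_0$ by $C\rho_+/H$.

(ii) It suffices to treat the three terms of $\rho_-$ separately.

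For the first term, compare correlated signs with $\varrho=0$ and $\varrho'=c/\sqrt n$, where $c$ is small.

For the third term, take the odd $r\in\{m+1,m+2\}$. The records of $(x_\omega,\chi y_0)$ have the same law as under the product of its marginals. By (13) and (14), this alternative has $H\ge c\,m^{-(2s+1+\varepsilon)m}$.

For the second term, we use Ingster's mixture method (see Ingster and Suslina (2003)). Put $N=nm$ and $r=\lceil N^{2/(4s+1)}\rceil$. The null law is that of $(0,\beta y_0)$. For each fixed $\omega\in\{-1,1\}^r$, the law of $(\beta x_\omega,\beta y_0)$ has
$$H=\|u\|^2(1-e^{-2r\delta})/2\ge cN^{-4s/(4s+1)}.$$
Reveal the signs $\beta_i$ to the statistician, and multiply the measurements of $X_i$ by $\beta_i$. This leaves $N$ Gaussian regression observations of $x_\omega$, or of $0$. For $\omega$ uniform, the likelihood ratio of the mixture has second moment
$$\mathbb E_{\omega,\omega'}\Big(\int_0^1e^{x_\omega x_{\omega'}/\sigma^2}\Big)^N=\mathbb E_{\omega,\omega'}\Big(1+a\sum_j\omega_j\omega_j'+ra'\Big)^N,\tag{19}$$
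where
$$a=\int\sinh(\psi_1^2/\sigma^2)\le Cc_0^2r^{-2s-1},\qquad a'=\int\big(\cosh(\psi_1^2/\sigma^2)-1\big)\le Cc_0^4r^{-4s-1}.$$
Using $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$, we bound (19) by
$$\exp(Nra'+rN^2a^2/2)\le\exp(Cc_0^4).$$
For small $c_0$, the total variation distance is below $1-2\alpha$. ∎

### 6.6 Proof of Theorem 3

Constants may now depend on $G$ and on a small $\eta>0$.

(i) Write $F=q!\,q'!$. For every $\eta>0$,
$$C^{q+q'}\le C_\eta F^\eta,\qquad\sum_{q,q'}F^{-\eta}<\infty,\qquad1/G(q)\le C_\eta\,q!^{\,\gamma+\eta}.\tag{20}$$
For a fixed curve $x$, conditioning on $M$ gives $\mathbb E\Xi_q=\xi(x)^{\otimes q}$ and $[\![\Xi_q]\!]^2_{\rm op}\le C^q/G(q)$.

*Variance.* The array $L_q\Xi_q$ is a block of order $q$. Only pairs with $F\le\Delta$ contribute to (6), and there are $n^{o(1)}$ of them. By Lemma 1 and the second bound in (8), the squared $[\![\cdot]\!]_4$ norm of each term is at most
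$$C^{q+q'}F^{\gamma+\eta-1}(\Delta/F)^{(1+\eta)/(4s)}.$$
For $1\le F\le\Delta$, we have $F^{\gamma-1}(\Delta/F)^{1/(4s)}\le\Delta^{\kappa-1}$. As $\eta$ is arbitrary,
$$\tau/n\le n^{-1/\kappa+o(1)}.\tag{21}$$

*Bias.* Put $\varphi^{(q)}(x)=L_q\xi(x)^{\otimes q}$. Then
$$\theta-\vartheta=\sum_{q,q'}\int b_{qq'}(x,y)\,d\nu,\qquad b_{qq'}(x,y)=(I-\Pi_{D(q,q')})\big(\varphi^{(q)}(x)\otimes\varphi^{(q')}(y)\big).$$
For $x,x'\in\mathcal E$, we have $\sum_aa^{2s}|x_ax_a'|\le R^2$. Summing over the words of each length $k\le q$ gives
$$\sum_{\mathbf a}w(\mathbf a)^{2s}\varphi^{(q)}_{\mathbf a}(x)^2\le\frac{C^q}{q!},\qquad\sum_{\mathbf a}w(\mathbf a)^{2s}\big|\varphi^{(q)}_{\mathbf a}(x)\varphi_{\mathbf a}(x')\big|\le\frac{C^q}{q!}.$$
On the support of $b_{qq'}$, we have $(w(\mathbf a)w(\mathbf b))^{2s}\ge\max(1,\Delta/F)$. Hence both $\|b_{qq'}\|^2$ and $|\langle b_{qq'},\varphi(x')\otimes\varphi(y')\rangle|$ are at most $C^{q+q'}/\max(F,\Delta)$.

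Summing with (20) gives $\|\theta-\vartheta\|\le\Delta^{-1/2+o(1)}$ and $|\langle\theta-\vartheta,\theta\rangle|\le\Delta^{-1+o(1)}$. Therefore
$$\|\vartheta-\theta\|^2+\big|\|\vartheta\|^2-H\big|\le n^{-1/\kappa+o(1)}.\tag{22}$$
Both (21) and (22) are uniform over all laws. With Lemma 4, they prove the assertions on the test. Since $\kappa<2$, they also give
$$\Big\|\widehat H-H-\frac4n\sum_i(g_i-\mathbb Eg_i)\Big\|_2=o(n^{-1/2}).\tag{23}$$

*Linear term.* For $i,j\in\{1,2\}$,
$$\langle\vartheta,\Theta_{ij}\rangle=\sum_{q,q'}\big\langle(L_q\otimes L_{q'})^*\Pi_{D(q,q')}\vartheta,\ \Xi^X_{q,i}\otimes\Xi^Y_{q',j}\big\rangle.\tag{24}$$
Entry by entry, $\sum_q|\varphi^{(q)}(x)|=e^{\|x\|^2}|\varphi(x)|$, and so
$$|\vartheta|\le e^{2R^2}\int|\varphi(x)|\otimes|\varphi(y)|\,d|\nu|.$$
Each $L_q^*$ only relabels and rescales entries. Thus (7) gives
$$\|(L_q\otimes L_{q'})^*\Pi_{D(q,q')}\vartheta\|\le C^{q+q'}/F.$$
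The $(q,q')$ term of (24) therefore has $L^2$ norm at most $C^{q+q'}F^{-1+(\gamma+\eta)/2}$. This bound does not depend on $n$ or on the law, and it is summable when $\gamma+\eta<2$. Hence $\|g_1\|_2\le C$, and (23) gives the uniform risk bound.

Now fix the law. For each $(q,q')$, $\Pi_{D(q,q')}\vartheta\to\theta$ as $n\to\infty$, so each term of (24) converges in $L^2$. By dominated convergence, $g_i$ converges in $L^2$ to a function $g_i^\infty$ of subject $i$ that does not depend on $n$. Then (23) gives
$$\sqrt n(\widehat H-H)\to\mathcal N(0,16\operatorname{Var}g_1^\infty)$$
in distribution. By (21), $\tau/\sqrt n\to0$, so $\widehat v^2$ is consistent by the argument of Section 6.4.

(ii) We compare $P_+$ and $P_-$, revealing the mixture component and the sign of $Y$ for each subject. Only the parity component differs between the two laws.

Fix the times in a record of $x_\omega$, and let $f_0$ be the density of its measurements when $\omega$ is uniform. The supports of the $\psi_j$ are disjoint. Hence the density given $\chi=\pm1$ is $f_0(1\pm\prod_jt_j)$, where
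$$t_j=\mathbb E(\omega_j\mid\text{record})=\tanh\Big(\sigma^{-2}\sum_i\psi_j(S_i)U_i\Big),$$
and the $t_j$ are independent under $f_0$. With $I_j=\sigma^{-2}\sum_i\psi_j(S_i)^2$ and $Z$ standard normal,
$$\mathbb Et_j^2=\mathbb E\omega_jt_j=\mathbb E\big[\tanh(I_j+\sqrt{I_j}Z)-\tanh(\sqrt{I_j}Z)\big]\le I_j.$$
Since $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$ for $|t|\le1$, the squared Hellinger distance for one subject is at most
$$2\,\mathbb E\prod_{j\le r}I_j=2(\delta/\sigma^2)^r\,\mathbb E\big[M(M-1)\cdots(M-r+1)\big].$$

Fix $\gamma'\in(2,\gamma)$, so that $G(q)\le Cq^{-\gamma'q}$. The factorial moment is at most
$$C\sum_{q\ge r}q^{-(\gamma'-1)q}\le Cr^{-(\gamma'-1)r}.$$
The squared Hellinger distance is thus at most $C^rr^{-(2s+\gamma')r}$. Choose an odd $r$, with $r\log r=(1+o(1))\log n/(2s+\gamma')$, for which this is at most $1/(4n)$. Then (15) gives
$$\mathcal R\ge n^{-(s+1)/(2s+\gamma')-o(1)}.$$
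Letting $\gamma'\uparrow\gamma$ proves the claim.

(iii) If $M$ is Poisson with mean $\lambda$, then $\mathbb E(1+t)^M=e^{\lambda t}$. The exponential bound on (19) therefore holds with $N=n\lambda$. So no test of level $\alpha$ has power at least $1-\alpha$ at all laws with $H\ge cn^{-4s/(4s+1)}$. ∎
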